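# An Exact Projection Approach for Semi-Supervised Data-Fusion with Few Complete Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merged health records often contain few subjects with both a label and a full set of predictors. We study a possibly misspecified binary regression with $p$ predictors, based on $n$ complete records, $m$ labeled records that lack $q$ predictors, and $N$ unlabeled records, where $n\lesssim m\lesssim N$. Existing efficiency theory for this design has a fixed dimension and works at the scale $n^{-1/2}$. We obtain the efficiency bound in closed form and show that it has order $1/m$ in $p-q$ directions. Without sparsity, and allowing $p$ far larger than $n$, we construct an estimator that attains the bound for every contrast when $qm=o(n^2)$. Attainment needs only consistent nuisance estimates, and valid confidence intervals need no assumption on them. The condition $qm=o(n^2)$ is necessary for any estimator to be efficient in this generality.

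## 1 Introduction

Studies of electronic health records commonly join sources that measure different things. One source has reviewed diagnoses but no laboratory panel, another has the panel but no diagnoses, and only a small group of patients has both. For this structure, Li, Yang, Wei and Liu [1] start from the complete-case regression and correct it with two successive projections of its score. Their Theorem 3 shows that, for fixed dimension and fixed sample size ratios, the resulting double projection (DoP) estimator is asymptotically normal, with variance at most that of complete-case analysis. We ask how much precision is available when complete records are scarce, and how many complete records are needed to obtain all of it.

### 1.1 Literature Review

Efficient estimation with incomplete records goes back to Robins, Rotnitzky and Zhao [2], and the problem with known margins to Bickel, Ritov and Wellner [3]. For non-monotone patterns such as ours, the efficient influence function solves an operator equation. Berrett [4] attains the bound for means by iterated regression, under smoothness conditions and finite limiting ratios. Li, Wang, Wei and Liu [5] extend [1] to several missing blocks and to distribution shift. They reach the bound for a fixed-dimensional coefficient, at the root-$n$ scale, by optimizing over a rich class of control functions. Xu et al. [6] give a closed-form approximation to the operator inverse, which is exact under monotonicity or suitable independence.

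Other work concerns convergence rates. Risebrow and Berrett [7] find minimax $\ell_2$ rates for correctly specified linear regression with both kinds of missingness, and show that unlabeled data can reduce the effective dimension. Ray Choudhury et al. [8] find $\ell_2$ rates for correctly specified logistic regression with independently missing coordinates. Chen [9] shows in a parametric setting that a massive auxiliary sample can give some parameters a faster rate.

Our construction borrows several tools. Removing bias by evaluating Taylor polynomials at independent estimates follows Koltchinskii and Li [10]; see [11] for a sharp version and [12] for jackknife correction of Z-estimators. We organize the expansion by blossoms [13]. The final variance minimization is the safeguard of [1, 5] and of Rubin and van der Laan [14]. Our lower bound combines the mixture method for quadratic functionals [15] with the non-collapsibility of the odds ratio [16].

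### 1.2 Main Contribution

Let $\sigma^2$ be the efficiency bound for a linear contrast of the coefficients. We assume $q/n+p/m=O(n^{-\delta})$ for some $\delta>0$, and strengthen Theorem 3 of [1] in three ways.

1. **An explicit bound.** We give $\sigma^2$ and the efficient influence function in closed form, with no independence assumption (Theorem 2). In $p-q$ directions $\sigma^2\asymp1/m$, and there DoP can lose a factor of order $m/n$ even with exact nuisance functions (Proposition 1).
2. **Attainment with few complete cases.** Our exact projection (ExP) estimator has error $O_P(\sigma+\sqrt q/n)$. If $qm=o(n^2)$, it can be tuned to be asymptotically normal and safe for arbitrary learners, and efficient for consistent ones (Theorem 3).
3. **A sharp threshold.** The term $\sqrt q/n$ is unavoidable. If $qm=o(n^2)$ fails, no estimator is efficient throughout the model, even when the predictor distribution is known (Theorem 5).

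For example, take $q$ fixed, $m=N=n^{1.9}$ and $p=n^{1.8}$. The complete-case fit that DoP starts from is then undefined, while ExP with consistent learners is efficient for every coefficient. To our knowledge, the closed form, the attainment at these two scales, and the threshold are new.

## 2 Preliminaries

### 2.1 Data Structure

Let $Y\in\{0,1\}$ and $X=(Z^\top,W^\top)^\top\in\mathbb R^p$, where $W\in\mathbb R^q$ and $1\le q<p$. We have three independent i.i.d. samples from one law $P$.

| Sample | Size | Observed |
|---|---|---|
| Labeled complete ($\mathcal{LC}$) | $n$ | $Z,W,Y$ |
| Labeled incomplete ($\mathcal{LM}$) | $m$ | $Z,Y$ |
| Unlabeled complete ($\mathcal{UC}$) | $N$ | $Z,W$ |

Put $T=n+m+N$. Limits are taken as $n\to\infty$, and $P,p,q,m,N$ may all depend on $n$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_k$ for the $L^k(P)$ norm. Fitted functions are held fixed inside population norms and variances.

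### 2.2 Problem Setup

For a link $g$, the target $\bar\gamma$ solves $\mathbb E[X\{Y-g(\gamma^\top X)\}]=0$. The regression model need not be correct. We estimate $\psi=h^\top\bar\gamma$ for a unit vector $h$, which may depend on $n$. Define

$$H(\gamma)=\mathbb E[\dot g(\gamma^\top X)XX^\top],\qquad H=H(\bar\gamma),\qquad \bar a=H^{-1}h,$$

and split $\ell=\bar a^\top X$ into $\ell_Z=\bar a_Z^\top Z$ and $\ell_W=\bar a_W^\top W$. The complete-data influence function is $S=\ell\{Y-g(\bar\gamma^\top X)\}$.

A *triple* $f=(f_1,f_2,f_3)$ consists of square-integrable functions of $(X,Y)$, $(Z,Y)$ and $X$ respectively. Let $\mathbb Pf$ be the sum of their sample means over $\mathcal{LC}$, $\mathcal{LM}$ and $\mathcal{UC}$. Its variance is

$$V(f)=\frac{\operatorname{Var}f_1}{n}+\frac{\operatorname{Var}f_2}{m}+\frac{\operatorname{Var}f_3}{N}.$$

We call $f$ a *decomposition* if its components sum to $S$, and a *control* if they sum to zero. To first order, the error of each estimator in [1] is $\mathbb Pf$ for some decomposition $f$.

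Let $S^*$ be the decomposition with centered components that minimizes $V$, and put $\sigma^2=V(S^*)$. Theorem 4 confirms that $\sigma^2$ is the local minimax bound. An estimator $\tilde\psi$ is *efficient* along a sequence of laws if

$$\tilde\psi-\psi=\mathbb PS^*+o_P(\sigma)\qquad\text{and}\qquad(\tilde\psi-\psi)/\sigma\rightsquigarrow N(0,1).$$

## 3 Estimation Procedure

Since $S$ is linear in $Y$, one decomposition is

$$S^\circ=\big(\ell_WY,\ \ell_ZY,\ -\ell g(\bar\gamma^\top X)\big).$$

It uses the complete records only for the $q$ moments $\mathbb E(WY)$. Steps 1 and 2 build an estimator with this expansion, and Step 3 moves it to $S^*$.

Set $K=\lfloor2/\delta\rfloor+1$ and $D=K+1$. Choose $\tau\in[1/\log n,1/2]$ and reserve a fraction $\tau$ of each sample for training. The rest is the evaluation set $\mathcal E$. Divide the training data into $4+D+\dots+D^K$ batches, each holding an equal share of all three samples. We ignore rounding, and write $\mathbb P_B$ for $\mathbb P$ computed on $B$.

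### 3.1 Step 1: Pilot Estimation

On the first batch, let $\gamma_0$ be a root of

$$\hat U(\gamma)=\begin{pmatrix}\text{mean}_{\mathcal{LM}}(ZY)\\ \text{mean}_{\mathcal{LC}}(WY)\end{pmatrix}-\text{mean}_{\mathcal{UC}}\{Xg(\gamma^\top X)\}.$$

On the second batch, let $A$ be the inverse of $\text{mean}_{\mathcal{UC}}\{\dot g(\gamma_0^\top X)XX^\top\}$. Either quantity is set to zero if it does not exist. The pilot for $\bar\xi=(\bar\gamma,\bar a)$ is $\xi_0=(\gamma_0,Ah)$.

### 3.2 Step 2: Bias-Corrected Estimation

The map $\xi=(\gamma,a)\mapsto h^\top\gamma+\mathbb E[a^\top X\{Y-g(\gamma^\top X)\}]$ is stationary at $\bar\xi$, where its value is $\psi$. We replace it by a polynomial. Define

$$l(\xi)=\Big(a_W^\top WY,\ \ a_Z^\top ZY,\ \ -a^\top X\sum_{j=0}^K\frac{g^{(j)}(\gamma_0^\top X)}{j!}\{(\gamma-\gamma_0)^\top X\}^j\Big),$$

$$L_B(\xi)=h^\top\gamma+\mathbb P_B\,l(\xi),\qquad F_B(\xi)=\big(\gamma+A\nabla_aL_B(\xi),\ a+A\nabla_\gamma L_B(\xi)\big).$$

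The *blossom* of a polynomial $f$ of degree at most $D$ is the unique symmetric function $f^\flat$ of $D$ arguments that is affine in each and equals $f$ on the diagonal. For any center $\xi$,

$$f^\flat(\xi^1,\dots,\xi^D)=\sum_{J\subseteq\{1,\dots,D\}}\frac{(D-|J|)!}{D!}\,\nabla^{|J|}f(\xi)[\xi^i-\xi:i\in J].\tag{1}$$

If the arguments are independent with common mean $\xi$, the blossom has mean $f(\xi)$.

The level-0 estimate is $\xi_0$. A level-$(k+1)$ estimate is $F_B^\flat$ evaluated at $D$ level-$k$ estimates, where $B$ and the batches used by those $D$ estimates are all distinct. Build $D$ level-$K$ estimates $\xi^1,\dots,\xi^D$ from disjoint batches not used in Step 1, and set

$$\hat\psi_1=L_{\mathcal E}^\flat(\xi^1,\dots,\xi^D),\qquad(\hat\gamma,\hat a)=D^{-1}\sum_i\xi^i.$$

Substituting $(\hat\gamma,\hat a)$ for $(\bar\gamma,\bar a)$ defines $\hat\ell,\hat\ell_Z,\hat\ell_W,\hat S$ and $\hat S^\circ$.

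### 3.3 Step 3: ExP Estimation

Given $Z$, a centered function of the binary response is a multiple of $Y-\mathbb E(Y\mid Z)$. This lets us solve the two projections jointly through one function of $Z$. Write $\nu_1=n/m$, $\nu_2=n/(n+N)$ and

$$\begin{gathered}\mu=\mathbb E(Y\mid X),\quad\pi=\mathbb E(Y\mid Z),\quad w=\mu(1-\mu),\quad v=\pi(1-\pi),\quad w_0=\mathbb E(w\mid Z),\\ r=\ell\{\mu-g(\bar\gamma^\top X)\},\quad r_0=\mathbb E(r\mid Z),\quad d=\mu-\pi,\quad e=r-r_0-\ell_Zd.\end{gathered}$$

For a function $\beta(Z)$, define $S^\beta$ by

$$\begin{aligned}S_1^\beta&=(\ell_W-\beta)(Y-\mu)+\nu_2(e-\beta d)+(n/T)r_0,\\ S_2^\beta&=(\ell_Z+\beta)(Y-\pi)+(m/T)r_0,\\ S_3^\beta&=(1-\nu_2)(e-\beta d)+(N/T)r_0.\end{aligned}\tag{2}$$

The components sum to $S$. Theorem 2 shows that the best choice is $\beta^*=b_1/b_2$, where

$$\begin{aligned}b_1&=\mathbb E(\ell_Ww\mid Z)+\nu_2\{\mathbb E(r\mu\mid Z)-r_0\pi-\ell_Z(v-w_0)\}-\nu_1\ell_Zv,\\ b_2&=w_0+\nu_2(v-w_0)+\nu_1v.\end{aligned}\tag{3}$$

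Two batches remain. Keep one for tuning; the learners below may use all other training data. Fit any $\hat\mu$ with values in $[0,1]$, and put $\hat w=\hat\mu(1-\hat\mu)$ and $\hat r=\hat\ell\{\hat\mu-g(\hat\gamma^\top X)\}$. Regress each of

$$\hat\mu,\qquad\hat w,\qquad\hat r,\qquad\hat r\hat\mu,\qquad\hat w\hat\ell_W/\|\hat a_W\|\tag{4}$$

on $Z$, with $0/0=0$. These regressions need no labels. Clip the first two fits to $[0,1]$ and the others to $[-\log n,\log n]$, and then multiply the last by $\|\hat a_W\|$. The results estimate $\pi$, $w_0$, $r_0$, $\mathbb E(r\mu\mid Z)$ and $\mathbb E(\ell_Ww\mid Z)$.

Substitution in (2) and (3) gives the triples

$$\hat S^{\hat\beta_j}-\hat S^\circ,\qquad\hat\beta_j=\frac{\hat b_1}{\max(\hat b_2,1/j)},\qquad j=1,\dots,\lceil\log n\rceil.\tag{5}$$

They are controls whatever the fits are, because the components of $\hat S^\beta$ sum algebraically to $\hat S$.

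For safety, take also a list of fixed length of pairs $(\varphi_1(Z,Y),\varphi_2(X))$, bounded by $\log n$. The list contains $(0,0)$ and may contain fitted pairs, such as that of DoP. With $\hat t=(\|\hat a_W\|^2+n/m)^{1/2}$, add the controls

$$\hat t\,\{(\hat S-\varphi_1-\varphi_2,\varphi_1,\varphi_2)-\hat S^\circ\}.\tag{6}$$

### 3.4 Pseudo Code of the Algorithm

- Step 1: Compute $\xi_0$ and $A$.
- Step 2: Compute $\hat\psi_1$ and $(\hat\gamma,\hat a)$.
- Step 3: Enumerate the controls (5) and (6) as $u_1,u_2,\dots$. Estimate $V(\hat S^\circ+\sum_j\alpha_ju_j)$ by replacing its three variances with sample variances on the tuning batch. Minimize over $\max_j|\alpha_j|\le\log n$, and denote a minimizer by $\hat\alpha$ and the minimum by $\hat V$. Return $\hat V$ and

$$\hat\psi_2=\hat\psi_1+\sum_j\hat\alpha_j\,\mathbb P_{\mathcal E}u_j.$$

## 4 Asymptotic Property

We first state the conditions and then treat the three steps in turn. The constants $\kappa$ and $\delta>0$ do not depend on $n$.

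**Condition 1.** *For all unit $\theta$ and $k\ge1$, $\|\theta^\top X\|_k\le\kappa\sqrt k$. Also $\mathbb EXX^\top\succeq I/\kappa$, $\mathbb E\operatorname{Cov}(W\mid Z)\succeq I/\kappa$ and $\|\bar\gamma\|\le\kappa$.*

**Condition 2.** *(A) The link $g:\mathbb R\to(0,1)$ is fixed, has $\dot g>0$, and has bounded derivatives of every order. (B) $\sup_nP(w<x)\to0$ as $x\downarrow0$.*

**Condition 3.** *$n\le\kappa m$, $m\le\kappa N$, and $q/n+p/m\le\kappa n^{-\delta}$.*

**Condition 4.** *$\|\hat\mu-\mu\|_2=o_P(1)$. For each function $f$ in (4), the clipped fit is within $o_P(1)$ of $\mathbb E(f\mid Z)$ in $L^2(P)$.*

**Remark.** Condition 2(A) covers the logistic and probit links. Condition 2(B) holds for any fixed law with $0<\mu<1$, and for correctly specified models under Condition 1. Compared with [1], we add smoothness of the link, Condition 2(B), and nondegeneracy of $W$ given $Z$. We drop compact support, fixed dimension and fixed ratios.

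Condition 4 specifies no rate and is used only for efficiency. It is compatible with $p\gg n$. For instance, under a correct model, $\hat\mu=g(\hat\gamma^\top X)$ is consistent by Theorem 1. If $W$ given $Z$ also follows a homoscedastic Gaussian linear model, least squares on an unlabeled batch is consistent in operator norm. Integrating (4) against that fit then satisfies Condition 4, since each function in (4) is a bounded Lipschitz function of $\hat\gamma^\top X$, possibly multiplied by a linear form.

Define

$$\varepsilon^2=\frac1\tau\Big(\frac qn+\frac pm\Big),\qquad\eta=\frac1\tau\Big(\frac{\sqrt q}{n}+\frac{\sqrt p}{m}\Big),\qquad\omega^2=\frac{\|\bar a_W\|^2}{n}+\frac1m.$$

**Lemma 1.** *Under Conditions 1–3, $\|\gamma_0-\bar\gamma\|+\|A-H^{-1}\|=O_P(\varepsilon)$.*

**Theorem 1.** *Under Conditions 1–3,*

$$\hat\psi_1-\psi=\mathbb P_{\mathcal E}S^\circ+O_P(\eta).$$

*Moreover, $\|(\hat\gamma,\hat a)-\bar\xi\|=O_P(\varepsilon)$ and $\|\hat a_W-\bar a_W\|=O_P(\sqrt n\,\eta)$.*

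The remainder is governed by the Frobenius norm of the covariance of the level-$K$ estimates. Complete records add noise of rank at most $q$ at each level, so $p/n$ never appears.

**Theorem 2.** *Suppose Conditions 1 and 2 hold, $n\le\kappa m$ and $m\le\kappa N$. Then $S^*=S^{\beta^*}$. With $b_3=\mathbb E(\ell_W^2w+\nu_2e^2\mid Z)+\nu_1\ell_Z^2v$,*

$$\sigma^2=\frac1n\mathbb E\Big(b_3-\frac{b_1^2}{b_2}\Big)+\frac{\mathbb Er_0^2}{T}\ \asymp\ \omega^2.$$

*Every decomposition $f$ satisfies $V(f)=\sigma^2+V(f-S^*)$.*

In particular, $\sigma^2\asymp1/m$ on the $(p-q)$-dimensional space of contrasts with $\bar a_W=0$. We can now state the main result.

**Theorem 3.** *Suppose Conditions 1–3 hold, and let the learners be arbitrary.*

*(a) $\hat\psi_2-\psi=O_P\{\sigma+\sqrt q/(\tau n)\}$. For $\tau=1/2$ this is $O_P(\sigma+\sqrt q/n)$.*

*(b) Suppose that*

$$\tau\to0\qquad\text{and}\qquad\sqrt q/(\tau n)=o(\sigma).\tag{7}$$

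*Then $(\hat\psi_2-\psi)/\hat V^{1/2}\rightsquigarrow N(0,1)$, $\hat V=O_P(\sigma^2)$, and $\hat V\le\{1+o_P(1)\}\operatorname{Var}(S)/n$. If $m=O(n)$, then also $\hat V\le\{1+o_P(1)\}V(S-\varphi_1-\varphi_2,\varphi_1,\varphi_2)$ for every listed pair.*

*(c) Under (7) and Condition 4, $\hat\psi_2$ is efficient and $\hat V/\sigma^2\to1$ in probability.*

*(d) If $qm=o(n^2)$, the choice $\tau=\max\{(qm/n^2)^{1/4},1/\log n\}$ satisfies (7) for every sequence of laws and contrasts. If $h$ is supported on the coordinates of $W$, then $\tau=1/\log n$ satisfies (7) however large $m$ is.*

## 5 Efficiency of Asymptotic Variance

Since the dimensions and ratios may diverge, we first verify that $\sigma^2$ is a lower bound for all estimators. The requirement $n\sigma\to\infty$ below follows from (7).

**Theorem 4.** *Suppose Conditions 1–3 hold and $n\sigma\to\infty$. There are laws $Q_x$, with $\|dQ_x/dP-1\|_\infty\to0$ for each $x\in\mathbb R$, such that every estimator satisfies*

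$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{x\in I}\ \sigma^{-2}\,\mathbb E_{Q_x}\{\tilde\psi-\psi(Q_x)\}^2\ge1.$$

We next compare with DoP. The expansion in Theorem 3 of [1] has variance $V_{\rm DoP}=V(S-\varphi_1-\varphi_2,\varphi_1,\varphi_2)$, where, in the notation of that paper,

$$\varphi_1=\frac{m}{n+m}\bar\alpha_1^\top\bar\varphi_1,\qquad\varphi_2=\frac{N}{n+N}\bar\alpha_2^\top\bar\varphi_2.$$

For fixed dimension and ratios, list an $L^2$-consistent estimate of this pair. Theorem 3(b) then shows that ExP is asymptotically no worse than DoP, even under wrong nuisance models. The gain has no upper limit.

**Proposition 1.** *Fix a correctly specified law satisfying Conditions 1 and 2, and a contrast with $\bar a_W=0$. Let $n\le\kappa m$ and $m\le\kappa N$, and let DoP use the true conditional expectations. Then*

$$V_{\rm DoP}\ge\frac1n\mathbb E\big[\ell_Z^2w_0(1-w_0/v)^2\big],\qquad\text{while}\qquad\sigma^2\le\frac Cm.$$

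The expectation is positive whenever $\operatorname{Var}(\mu\mid Z)=v-w_0>0$ almost surely. One contrast with $\bar a_W=0$ is the coefficient of a balanced $\pm1$ treatment that is independent of the other predictors and has no effect.

Finally, we show that Theorem 3(a) and (d) are sharp. Take the logistic link and $h=(1,0,\dots,0)^\top$. Let the coordinates of $X$ be independent, with $X_1$ uniform on $\{-1,1\}$ and the others standard normal. Let $\mathcal P$ consist of the correctly specified laws with this predictor distribution and $\|\bar\gamma\|\le2$, and let $P_0$ be the member with $\bar\gamma=h$. Conditions 1 and 2 hold uniformly on $\mathcal P$.

**Theorem 5.** *Let $n\le\kappa m$ and $m\le\kappa N$.*

*(a) Suppose $q\le n$. For large $n$ there is a finite subfamily of $\mathcal P$, on which $\sigma^2\le C(1/m+\sqrt q/n^2)$, such that every estimator satisfies*

$$\max_P\ P\{|\tilde\psi-\psi(P)|\ge c\sqrt q/n\}\ge3/8,$$

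*the maximum being over the subfamily. Its members share the laws of $X$ and of $(Z,Y)$.*

*(b) Suppose $qm/n^2$ is bounded away from zero, or $p/m$ is. If $\tilde\psi$ is efficient under $P_0$, there are $P_n\in\mathcal P$ with $\|\bar\gamma(P_n)-h\|\to0$ and*

$$\liminf_nP_n\{\tilde\psi<\psi(P_n)\}>1/2.$$

*Hence no rescaling of $\tilde\psi-\psi(P_n)$ is asymptotically standard normal under $P_n$.*

Along $P_n$, Condition 4 is met by $\hat\mu=g(X_1)$ and the known predictor law, so nuisance estimation is not the obstacle. Part (b) also applies along subsequences. Therefore, for logistic regression under Condition 3 and with consistent learners, **efficiency for every contrast and every sequence of laws satisfying Conditions 1 and 2 is possible if and only if $qm=o(n^2)$.**

## 6 Discussion

Within the range of Condition 3, full use of the incomplete records requires $n\gg\sqrt{qm}$ complete ones. The number of always-observed predictors does not enter this requirement.

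Some limits remain. We assume a binary response, one missing block and a common population, as in [1], and do not cover the shifts treated in [5]. Theorem 5 shows that $p=o(m)$ is necessary, whereas Theorem 3 assumes $p=O(mn^{-\delta})$. The number of batches is constant in $n$ but large, so the estimator chiefly establishes attainability. We have not studied it numerically.

# Appendix

The positive constants $c,C$ do not depend on $n$. Put $t=\sqrt n\,\omega=(\|\bar a_W\|^2+n/m)^{1/2}$. The ordering of the sample sizes gives

$$n/T\le\nu_2\le C\nu_1\le C\min(t,t^2).$$

Condition 3 and $\tau\ge1/\log n$ give

$$\varepsilon^K\le C/n\le C\eta,\qquad\varepsilon^2/m\le C\eta^2,\qquad\sqrt p/(\tau m)=o(m^{-1/2}).\tag{8}$$

## A Asymptotics of the Pilot Estimator

Let $\gamma$ range over a bounded set and let $\theta$ be a unit vector. By Condition 1 and the Paley–Zygmund and Markov inequalities, there are $c_1,M>0$ with

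$$P(|\gamma^\top X|\le M,\ c_1\le|\theta^\top X|\le M)\ge c_1.\tag{9}$$

Together with Hölder's inequality, this shows that on bounded sets

$$cI\preceq H(\gamma)\preceq CI,\qquad\|H(\gamma)-H(\gamma')\|\le C\|\gamma-\gamma'\|.\tag{10}$$

Thus $\|\bar a\|\asymp1$ and $t\le C$.

**Proof of Lemma 1.** The vector $\hat U(\bar\gamma)$ is centered, and summing coordinate variances gives $\mathbb E\|\hat U(\bar\gamma)\|^2\le C\varepsilon^2$.

For $\gamma=\bar\gamma$, the events in (9) form a class of VC dimension $O(p)$. Their empirical frequencies are therefore uniformly within $O_P\{(p/\tau N)^{1/2}\}=o_P(1)$ of their probabilities [17]. Since $g$ is increasing and $\dot g$ is bounded below on $[-2M,2M]$, with probability tending to one

$$\theta^\top\hat U(\bar\gamma+x\theta)\le\|\hat U(\bar\gamma)\|-cx\qquad\text{for all unit }\theta\text{ and }0<x\le1.$$

The function $-\hat U$ is the gradient of a convex function. Hence, with probability tending to one, a root exists and every root is within $\|\hat U(\bar\gamma)\|/c$ of $\bar\gamma$.

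Given $\gamma_0$, the vectors $\dot g(\gamma_0^\top X)^{1/2}X$ in the second batch are i.i.d. and sub-Gaussian. Their sample second-moment matrix has operator-norm error $O_P\{(p/\tau N)^{1/2}\}$ [17]. Now apply (10). ∎

## B Asymptotic Property of the Bias-Corrected Estimator

**Proof of Theorem 1.** Condition on a pilot with $\|\gamma_0-\bar\gamma\|+\|A-H^{-1}\|\le\Lambda\varepsilon$. By Lemma 1, it suffices to prove conditional second-moment bounds with constants depending on $\Lambda$.

Write $L=\mathbb EL_B$ and $F=\mathbb EF_B$. Then $L(\xi)=h^\top\gamma+a^\top U_K(\gamma)$ for a polynomial $U_K$, and $H_K=-\nabla U_K$ is symmetric.

Each derivative of a component $l_i$ is a finite sum of products of linear forms in $X$, with bounded multipliers. Hölder's inequality therefore gives, for bounded $\xi$,

$$\|\nabla^jl_i(\xi)[x_1,\dots,x_j]\|_2\le C\prod_{k\le j}\|x_k\|.\tag{11}$$

So all derivatives of $L$ and $F$ have bounded operator norm on bounded sets. Taylor's theorem similarly gives

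$$\|l_3(\bar\xi)-S_3^\circ\|_2+\|U_K(\bar\gamma)\|\le C\varepsilon^{K+1},\qquad\|H_K(\bar\gamma)-H\|\le C\varepsilon^K.\tag{12}$$

*Means.* Let $\xi_k=(\gamma_k,a_k)$ be the mean of a level-$k$ estimate. By independence and (1), $\xi_{k+1}=F(\xi_k)$, that is,

$$\gamma_{k+1}=\gamma_k+AU_K(\gamma_k),\qquad a_{k+1}=a_k+A\{h-H_K(\gamma_k)a_k\}.$$

Within distance $O(\varepsilon)$ of $\bar\gamma$ we have $\|I-AH_K(\gamma)\|=O(\varepsilon)$. Using (12) and $h=H\bar a$, we obtain

$$\begin{aligned}\|\gamma_{k+1}-\bar\gamma\|&\le C\varepsilon\|\gamma_k-\bar\gamma\|+C\varepsilon^{K+1},\\ \|a_{k+1}-\bar a\|&\le C\varepsilon\|a_k-\bar a\|+C\|\gamma_k-\bar\gamma\|+C\varepsilon^K.\end{aligned}$$

By induction, $\|\gamma_k-\bar\gamma\|\le C\varepsilon^{k+1}$ and $\|a_k-\bar a\|\le C\varepsilon^k$ for $k\le K$. With (12), this yields

$$\|\xi_K-\bar\xi\|+|L(\xi_K)-\psi|+\|\nabla L(\xi_K)\|\le C\varepsilon^K\le C/n.\tag{13}$$

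*Covariances.* Let $\Sigma_k$ be the covariance of a level-$k$ estimate. We show by induction that

$$\operatorname{tr}\Sigma_k\le C\varepsilon^2,\qquad\|\Sigma_k\|_F\le C\eta\qquad(k\le K).\tag{14}$$

We have $\Sigma_0=0$. A level-$(k+1)$ estimate is the sum of $F^\flat$ and $(F_B-F)^\flat$, evaluated at its inputs. The two parts are uncorrelated, because the second has mean zero given the inputs.

Expand the first part by (1) around $\xi_k$, and let $\Delta_i$ denote the centered inputs. Terms with different $J$ are uncorrelated. Each nonconstant term has the form $G\Delta_i$, where the matrix $G$ is independent of $\Delta_i$ and $\mathbb E\|G\|^2\le C(\operatorname{tr}\Sigma_k)^{|J|-1}\le C$. Its covariance $\mathbb E(G\Sigma_kG^\top)$ has trace at most $C\operatorname{tr}\Sigma_k$ and Frobenius norm at most $C\|\Sigma_k\|_F$.

The second part is a bounded matrix times a sum of three conditionally independent, centered sample means. The gradient of $l_1$ does not depend on $\xi$ and has only the $q$ nonzero coordinates $WY$. The $\mathcal{LC}$ covariance thus has rank at most $q$ and operator norm at most $C/(\tau n)$. For $i=2,3$, (1), (11) and independence give $\mathbb E\{\theta^\top(\nabla l_i)^\flat\}^2\le C$ for unit $\theta$. Those two covariances have rank at most $2p$ and operator norm at most $C/(\tau m)$. Adding the contributions proves (14).

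The trace of a $q\times q$ principal block is at most $\sqrt q$ times its Frobenius norm. So (13) and (14) imply

$$\mathbb E\|\xi^i-\bar\xi\|^2\le C\varepsilon^2,\qquad\mathbb E\|\hat a_W-\bar a_W\|^2\le C(\sqrt q\,\eta+n^{-2})\le Cn\eta^2.\tag{15}$$

This proves the last two claims of the theorem.

*Expansion.* With all blossoms evaluated at $\xi^1,\dots,\xi^D$,

$$\hat\psi_1-\psi-\mathbb P_{\mathcal E}S^\circ=(L^\flat-\psi)+\{(L_{\mathcal E}-L)^\flat-\mathbb P_{\mathcal E}S^\circ\}.$$

Expand $L^\flat-\psi$ around $\xi_K$. The constant and linear terms are $O(1/n)$ in $L^2$ by (13). Every other term has the form $\Delta_i^\top G\Delta_j$, with three independent factors and $\mathbb E\|G\|^2\le C$. Its second moment is

$$\mathbb E\operatorname{tr}(G^\top\Sigma_KG\Sigma_K)\le C\|\Sigma_K\|_F^2\le C\eta^2.$$

The term in braces is $\mathbb P_{\mathcal E}(l^\flat-S^\circ)$, centered given the training data. The first component of $l^\flat-S^\circ$ is $(\hat a_W-\bar a_W)^\top WY$, whose second moment is at most $Cn\eta^2$. The other two have second moments at most $C\varepsilon^2$, by (1) centered at $\bar\xi$ together with (11), (12) and (15). The term in braces therefore has second moment at most $C(\eta^2+\varepsilon^2/m)\le C\eta^2$. ∎

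## C Closed Form of the Bound

**Proof of Theorem 2.** We have $\mathbb E(d^2\mid Z)=v-w_0$, so (3) can be written as

$$b_1=\mathbb E(\ell_Ww+\nu_2ed\mid Z)-\nu_1\ell_Zv,\qquad b_2=\mathbb E(w+\nu_2d^2\mid Z)+\nu_1v.$$

Here $b_2\ge w_0>0$, and Cauchy–Schwarz gives $b_1^2\le b_2b_3$. Thus $\mathbb E(\beta^{*2}b_2)<\infty$, and $S^{\beta^*}$ is square integrable. Within each line of (2), the summands are centered and orthogonal. Consequently

$$\begin{aligned}V(S^\beta)&=\frac1n\mathbb E\big[(\ell_W-\beta)^2w+\nu_2(e-\beta d)^2+\nu_1(\ell_Z+\beta)^2v\big]+\frac{\mathbb Er_0^2}{T}\\&=\frac1n\mathbb E(b_3-2\beta b_1+\beta^2b_2)+\frac{\mathbb Er_0^2}{T}.\end{aligned}\tag{16}$$

*Optimality among all decompositions.* Let $\Pi_1$ and $\Pi_2$ denote conditional expectation given $(Z,Y)$ and given $X$, and put $\zeta=S_1^{\beta^*}/n$. Inspection of (2) gives $N\Pi_2\zeta=S_3^{\beta^*}$. Since $Y$ is binary,

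$$\Pi_1\zeta=\mathbb E(\zeta\mid Z)+\frac{\mathbb E\{\zeta(Y-\pi)\mid Z\}}{v}(Y-\pi).\tag{17}$$

The first term is $r_0/T$. The identity $\beta^*b_2=b_1$ says that

$$n\,\mathbb E\{\zeta(Y-\pi)\mid Z\}=\mathbb E\{(\ell_W-\beta^*)w+\nu_2(e-\beta^*d)d\mid Z\}=\nu_1(\ell_Z+\beta^*)v.$$

Hence $m\Pi_1\zeta=S_2^{\beta^*}$, and

$$S^{\beta^*}=(n\zeta,m\Pi_1\zeta,N\Pi_2\zeta),\qquad\mathcal M\zeta=S,\qquad\mathcal M:=nI+m\Pi_1+N\Pi_2.\tag{18}$$

For any control $f$, it follows that $\operatorname{Cov}(\mathbb PS^{\beta^*},\mathbb Pf)=\mathbb E\{\zeta(f_1+f_2+f_3)\}=0$. This proves $S^*=S^{\beta^*}$ and the Pythagorean identity. The formula for $\sigma^2$ follows from (16). By (18), we also have $\sigma^2=\mathbb E(S\,\mathcal M^{-1}S)$.

*Order of the bound.* First, $\sigma^2\le V(S^\circ)\le C\omega^2$. Next, (16) and $v\ge w_0$ give $\sigma^2\ge\mathbb E(\ell^2w)/(n+m)$. For a small fixed $x$, Conditions 1 and 2(B) give

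$$\mathbb E(\ell^2w)\ge x\{\mathbb E\ell^2-\|\ell\|_4^2P(w<x)^{1/2}\}\ge c.\tag{19}$$

So $\sigma^2\ge c/m$.

Finally, let $(w',\ell_W')$ be a conditionally independent copy of $(w,\ell_W)$ given $Z$. Since $w,w'\le1/4$,

$$n\sigma^2\ge\mathbb E\{(\ell_W-\beta^*)^2w\}\ge\mathbb E\{ww'(\ell_W-\ell_W')^2\}.$$

Condition 1 gives $\mathbb E(\ell_W-\ell_W')^2\ge2\|\bar a_W\|^2/\kappa$ and $\|\ell_W-\ell_W'\|_4\le C\|\bar a_W\|$. Restricting to $\{w\ge x,w'\ge x\}$ as in (19) yields $n\sigma^2\ge c\|\bar a_W\|^2$. ∎

We record a consequence for later use. Markov's inequality gives

$$P(w_0<x)\le P(w<\sqrt x)+\sqrt x,\tag{20}$$

which tends to zero with $x$, uniformly in $n$. Put $\beta_j=b_1/\max(b_2,1/j)$. Since $\|b_3\|_2\le Ct^2$, (16) gives

$$V(S^{\beta_j})-\sigma^2=\frac{\mathbb E\{b_2(\beta_j-\beta^*)^2\}}n\le\frac{\mathbb E(b_3\mathbf 1\{b_2<1/j\})}n\le C\sigma^2P(w_0<1/j)^{1/2}.\tag{21}$$

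## D Asymptotic Property of the ExP Estimator

**Proof of Theorem 3.** For a triple $f$, define

$$[f]_k^2=\|f_1\|_k^2/n+\|f_2\|_k^2/m+\|f_3\|_k^2/N.$$

The map $V^{1/2}$ is a seminorm bounded by $[\cdot]_2$. Theorem 1 gives

$$[\hat S^\circ-S^\circ]_4=O_P(\eta),\qquad|\hat t-t|=O_P(\sqrt n\,\eta),\qquad\hat t=O_P(1).$$

Also $[S^\circ]_4\le C\omega$.

*Tuning.* Clipping ensures $\|\hat b_1\|_4=O_P(\hat t\log n)$, so $\max_j\|\hat\beta_j\|_4=O_P(\hat t\log^2n)$. Uniformly over the controls, the first component thus has $L^4$ norm $O_P(\hat t\log^2n)$, and the other two have $L^4$ norm $O_P(\log^2n)$. There are $O(\log n)$ controls, so

$$[\hat S^\circ]_4+\log n\sum_j[u_j]_4=O_P\{(\omega+\eta)\log^4n\}.\tag{22}$$

Put $f_\alpha=\hat S^\circ+\sum_j\alpha_ju_j$, and condition on the training data outside the tuning batch. For two triples $f,f'$, the tuning-batch estimate of $\operatorname{Cov}(\mathbb Pf,\mathbb Pf')$ has root mean squared error at most $C(\tau n)^{-1/2}[f]_4[f']_4$. Expand the quadratic form and apply (22). The estimated and true values of $V(f_\alpha)$ then differ, uniformly over admissible $\alpha$, by

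$$O_P\{(\omega+\eta)^2(\tau n)^{-1/2}\log^8n\}=o_P\{(\omega+\eta)^2\}.$$

Let $\hat f=S^\circ+\sum_j\hat\alpha_ju_j$. This is an exact decomposition of $S$, and $[\hat f-f_{\hat\alpha}]_2=O_P(\eta)$. Therefore

$$\hat V^{1/2}\ \text{and}\ V(\hat f)^{1/2}\ \text{both equal}\ \min_\alpha V(f_\alpha)^{1/2}+o_P(\omega)+O_P(\eta).\tag{23}$$

By Theorem 1,

$$\hat\psi_2-\psi=\mathbb P_{\mathcal E}\hat f+O_P(\eta).\tag{24}$$

Given the training data, $\mathbb P_{\mathcal E}\hat f$ has mean zero and variance $V(\hat f)/(1-\tau)$.

*(a)* Taking $\alpha=0$ in (23) gives $V(\hat f)^{1/2}=O_P(\omega+\eta)$. Now use (24), (8) and $\omega\asymp\sigma$.

*(b)* Under (7), $\eta=o(\sigma)$. Hence $\sigma^2\le V(\hat f)=O_P(\sigma^2)$, and (23) gives $\hat V/V(\hat f)\to1$ in probability. The conditional fourth-moment Lyapunov ratio of $\mathbb P_{\mathcal E}\hat f$ is at most $C[\hat f]_4^4/(n\sigma^4)$, which is $O_P(\log^{16}n/n)$ by (22). The conditional central limit theorem and (24) prove normality.

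For the comparisons, it suffices to treat subsequences on which $t\ge c$ or $t\to0$. Suppose $t\ge c$, which always holds if $m=O(n)$. With probability tending to one, the coefficient $1/\hat t$ on a control (6) is admissible. It gives $f_\alpha=(\hat S-\varphi_1-\varphi_2,\varphi_1,\varphi_2)$. Since $\|\hat S-S\|_2/\sqrt n=o_P(\sigma)$, (23) proves the comparison with every listed pair, including $(0,0)$.

If instead $t\to0$, then $\hat V=o_P(1/n)$, while $\operatorname{Var}S\ge\mathbb E(\ell^2w)\ge c$ by (19).

*(c)* Fix $j$. Theorem 1 and (7) give $\|\hat a_W-\bar a_W\|=o_P(t)$. Condition 4 and the contraction property of conditional expectation then imply three facts.

- The estimates of $\mu,w,\pi,w_0,v$ and $1/\max(b_2,1/j)$ are bounded, with errors $o_P(1)$ in $L^2$ and hence in $L^4$.
- The estimates of $\ell_Z,r,r_0$ and $\mathbb E(r\mu\mid Z)$ have $L^2$ errors $o_P(1)$. Their targets have $L^4$ norms $O(1)$.
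- The estimates of $\ell_W$ and $\mathbb E(\ell_Ww\mid Z)$ have $L^2$ errors $o_P(t)$. Their targets have $L^4$ norms $O(t)$.

Each product in (2) and (3) has at most one unbounded factor. Apply

$$\|\hat x\hat y-xy\|_2\le\|\hat y\|_\infty\|\hat x-x\|_2+\|x\|_4\|\hat y-y\|_4,$$

and recall that $\nu_1,\nu_2,n/T\le Ct$. This gives $\|\beta_j\|_4=O(t)$ and $\|\hat\beta_j-\beta_j\|_2=o_P(t)$. A second application gives $[\hat S^{\hat\beta_j}-S^{\beta_j}]_2=o_P(\omega)$.

For large $n$, $\hat S^{\hat\beta_j}$ is an admissible $f_\alpha$. By (21) and (23),

$$1\le V(\hat f)/\sigma^2\le1+CP(w_0<1/j)^{1/2}+o_P(1).$$

Since $j$ is arbitrary, (20) gives $V(\hat f)/\sigma^2\to1$ in probability. Theorem 2 then gives $V(\hat f-S^*)=o_P(\sigma^2)$. Moreover, $\mathbb P_{\mathcal E}S^*-\mathbb PS^*$ is centered, with variance $\sigma^2\tau/(1-\tau)=o(\sigma^2)$. Efficiency follows from (24) and part (b).

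*(d)* For the first choice of $\tau$, use $\sigma\ge cm^{-1/2}$ and $\sqrt{qm}/(\tau n)\le(qm/n^2)^{1/4}$. If $h$ is supported on $W$, then $\|\bar a_W\|\ge h^\top H^{-1}h\ge c$, so $\sigma\ge cn^{-1/2}$. Condition 3 gives $(q/n)^{1/2}\log n\to0$, as required. ∎

## E Local Minimax Bound and Comparison with DoP

**Proof of Theorem 4.** We construct a bounded approximation to the least favorable score.

The derivation of (18) used only that $S=(\ell_Z+\ell_W)(Y-\mu)+r$, where $\ell_Z$ is a function of $Z$, $\ell_W$ and $r$ are functions of $X$, all three are in $L^2$, and $\mathbb Er=0$. For any $S$ of this form, the decomposition $(\ell_W(Y-\mu),\ell_ZY,r-\ell_Z\mu)$ shows that

$$\mathbb E(S\,\mathcal M^{-1}S)\le C\{\|\ell_W\|_2^2/n+(\|\ell_Z\|_2^2+\|r\|_2^2)/m\}.\tag{25}$$

Put $R=(n\sigma)^{1/5}\to\infty$ and $\mathcal G=\{|\ell_Z|\le R,\ w_0\ge1/R\}$. By (20), $P(\mathcal G)\to1$. Define

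$$\ell_Z'=\ell_Z\mathbf 1_{\mathcal G},\qquad\ell_W'=\ell_W\mathbf 1_{\mathcal G}\mathbf 1\{|\ell_W|\le Rt\},$$

and let $r'$ be $r\mathbf 1_{\mathcal G}\mathbf 1\{|r|\le R\}$ minus its mean. Let $S'$, $b_1'$, $\beta'$ and $\zeta'=\mathcal M^{-1}S'$ be the corresponding quantities. The fourth-moment bounds and (25), applied to $S-S'$, give

$$\mathbb E\{(S-S')\mathcal M^{-1}(S-S')\}=o(\sigma^2).\tag{26}$$

Off $\mathcal G$ we have $b_1'=0$. On $\mathcal G$ we have $|b_1'|\le CRt$ and $b_2\ge1/R$. Thus $|\beta'|\le CR^2t$, and (2) gives $|\zeta'|\le CR^2t/n$. By this bound and (26), the centered function $\chi=\zeta'/\sigma$ satisfies

$$\|\chi\|_\infty^2\le CR^4/n=o(\sigma),\qquad\mathbb E(\chi\,\mathcal M\chi)\to1,\qquad\mathbb E(\chi S)=\sigma\{1+o(1)\}.$$

Let $dQ_x=(1+x\chi)\,dP$, which is a probability law for fixed $x$ and large $n$. The three types of record have likelihood ratios $1+x\chi$, $1+x\Pi_1\chi$ and $1+x\Pi_2\chi$. The scores tend to zero uniformly, and their total variance is $\mathbb E(\chi\,\mathcal M\chi)$. The log likelihood ratio is therefore $x\Delta_n-x^2/2+o_P(1)$, with $\Delta_n\rightsquigarrow N(0,1)$.

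Under $Q_x$, the population estimating function at $\bar\gamma$ is $x\,\mathbb E[\chi X\{Y-g(\bar\gamma^\top X)\}]$, which has norm $O(\|\chi\|_\infty)$. Its negative Jacobian is within $O(\|\chi\|_\infty)$ of $H(\gamma)$. By (10), its root is within $O(\|\chi\|_\infty)$ of $\bar\gamma$, and

$$\psi(Q_x)-\psi=x\,\mathbb E(\chi S)+O(\|\chi\|_\infty^2)=x\sigma+o(\sigma).$$

The limit problem is to estimate $x$ from one $N(x,1)$ observation, which has minimax squared risk one. The Hájek–Le Cam local asymptotic minimax theorem [18, Section 3.11] gives the claim. ∎

**Proof of Proposition 1.** Here $S=\ell_Z(Y-\mu)$, and (17) applied to $S$ gives $\Pi_1S=\ell_Z(w_0/v)(Y-\pi)$. With exact projections, DoP has $\varphi_1=\lambda\Pi_1S$, where $\lambda=m/(n+m)$. For any function $\varphi_2(X)$,

$$nV_{\rm DoP}\ge\mathbb E\operatorname{Var}(S-\varphi_1\mid X)=\mathbb E\big[\ell_Z^2w_0(1-\lambda w_0/v)^2\big].$$

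Now use $1-\lambda w_0/v\ge1-w_0/v\ge0$. The bound on $\sigma^2$ follows from Theorem 2. ∎

## F Sharpness of the Threshold

**Proof of Theorem 5.** We perturb the coefficients of a block $G$ of $k$ Gaussian coordinates, observed jointly with $Y$ in $n'$ records. Two choices are used:

- (i) $G=W$, $k=q$ and $n'=n$.
- (ii) $G=(X_2,\dots,X_p)$, $k=p-1$ and $n'=n+m$. Here we enlarge the experiment by revealing $W$ in $\mathcal{LM}$.

*Alternatives.* For a standard normal $G_0$, define $s_\rho$ by $\mathbb Eg(s_\rho+\rho G_0)=g(1)$. The implicit function theorem and $\ddot g=\dot g(1-2g)$ give

$$s_\rho=1+\{g(1)-\tfrac12\}\rho^2+o(\rho^2)\qquad(\rho\to0).\tag{27}$$

For $\theta\in\{\pm\rho/\sqrt k\}^k$, let $P_\theta$ have regression function $\mu_\theta=g(s_\rho X_1+\theta^\top G)$. Then $\psi(P_\theta)=s_\rho$. Since $g(-x)=1-g(x)$, averaging $\mu_\theta$ over $G$ gives $\mu_0=g(X_1)$. The law of $X$ is thus unchanged, and so is the joint law of $Y$ and the coordinates outside $G$. Only the $n'$ records distinguish $P_\theta$ from $P_0$.

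*Second moment of the mixture.* One such record has likelihood ratio $\Lambda_\theta=1+(\mu_\theta-\mu_0)(Y-\mu_0)/\dot g(1)$. Given $X_1$, the difference $\mu_\theta-\mu_0$ is a centered, $\rho/4$-Lipschitz function of the standard normal variable $\theta^\top G/\rho$. Its variance is at most $\rho^2/16$.

Gebelein's inequality states that functions of two jointly normal variables have absolute correlation at most that of the variables themselves. Since $\dot g(1)>1/16$, it gives

$$0\le\mathbb E_0(\Lambda_\theta\Lambda_{\theta'})=1+\frac{\mathbb E\{(\mu_\theta-\mu_0)(\mu_{\theta'}-\mu_0)\}}{\dot g(1)}\le1+|\theta^\top\theta'|.$$

Let $\bar\Lambda$ be the likelihood ratio of all the data under the uniform mixture over $\theta$. Let $R_k$ be a sum of $k$ independent random signs, and put $\lambda=n'\rho^2/\sqrt k$. Then

$$\mathbb E_0\bar\Lambda^2\le\mathbb E\exp(\lambda|R_k|/\sqrt k)\le2e^{\lambda^2/2}.\tag{28}$$

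For $\lambda\le1$, convexity in $\lambda$ also bounds the middle term by $1+(2e^{1/2}-1)\lambda\le1+3\lambda$.

*(a)* Use (i) with $\rho^2=\sqrt q/(12n)$. The chi-squared divergence of the mixture from $P_0$ is at most $1/4$, so the total variation distance is at most $1/4$. The two error probabilities of any test therefore sum to at least $3/4$. By (27), the two target values differ by at least $2c\sqrt q/n$. Applying the testing bound to the rule that selects the value nearer to $\tilde\psi$ gives the stated probability.

At $P_0$ we have $H=\dot g(1)I$ and $\bar a_W=0$. By (10), $\|\bar a_W\|\le C\rho$ under each $P_\theta$. Theorem 2 gives the bound on $\sigma^2$.

*(b)* Take $\rho^2=m^{-1/2}$. Use (i) if $qm/n^2\ge c$, and (ii) if $p/m\ge c$. In either case $\lambda=n'/\sqrt{km}$ is bounded. By (28) and Cauchy–Schwarz, events whose $P_0$-probability tends to zero also have mixture probability tending to zero.

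Under $P_0$, the influence function is $S_0=X_1\{Y-g(X_1)\}/\dot g(1)$. It satisfies $\Pi_1S_0=S_0$ and $\Pi_2S_0=0$. By (18), $\mathbb PS^*$ is the average $\bar S_0$ of $S_0$ over all labeled records, with variance $\sigma_0^2=1/\{(n+m)\dot g(1)\}$.

Efficiency under $P_0$ provides $x_n\to0$ such that the event

$$\{|\tilde\psi-1-\bar S_0|>x_n\sigma_0\}$$

has $P_0$-probability tending to zero. The same holds under the mixture, and hence under some sequence $P_n=P_{\theta_n}$. The law of $(X_1,Y)$ is the same under $P_n$ as under $P_0$. Thus $(\tilde\psi-1)/\sigma_0\rightsquigarrow N(0,1)$ under $P_n$.

On the other hand, (27) gives $\{\psi(P_n)-1\}/\sigma_0\ge c'>0$ for large $n$. With $\Phi$ the standard normal distribution function,

$$\liminf_nP_n\{\tilde\psi<\psi(P_n)\}\ge\Phi(c')>1/2.\qquad∎$$
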